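\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Combined Switching and Data Injection Attacks on Linear Cyber-Physical Systems: Undecidability of Resilient Estimation and a Decidable Alternative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the matrices of a linear plant can be used to tell if its state can be estimated despite hidden switching and unbounded data injection. We prove that no algorithm can do so, whether the estimate must converge without noise, have bounded error under bounded noise, or have bounded mean-square error under Gaussian noise. This holds for every dwell time and smoothing lag, and already for one very large contractive plant with two strongly detectable modes and one attacked actuator, in which only an integer sensor gain varies. For the two noisy criteria it persists when the attacker switches at most 16 times, and the bounded-noise problem is $\Sigma_2$-complete. Under arbitrary switching, six states and twelve modes suffice for undecidability. With bounded noise, the analogous questions for identifying the injected signal and for rejecting it by feedback are also undecidable. We then measure the transient error against the error of an initial guess instead of the initial state. For this stronger requirement, a polynomial-time test decides exactly whether an estimator with a given lag exists for sufficiently slow switching, and we construct the estimator.
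\end{abstract}

\section{Introduction}

A cyber-physical system can be attacked through its signals, by injecting false data, and through its structure, by operating switches or changing a network topology. Before designing a state estimator for such a system, an operator needs to know whether any estimator can withstand the anticipated attacks. If none can, sensors must be added or actuators protected.

\emph{\textbf{Literature review.}}
For a time-invariant plant with injection at fixed unknown locations, this question is well understood. Finite rank conditions characterize exact reconstruction under sensor and actuator attacks \cite{Pasqualetti,Fawzi,Showkatbakhsh}, and sparse detectability characterizes bounded error under sensor attacks and bounded noise \cite{Nakahira}. Gaussian noise is treated in \cite{Mishra}. Reconstruction is NP-hard in general \cite{Mao}, but a finite search over attack locations always suffices.

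Yong, Zhu and Frazzoli \cite{Yong} added switching attacks. They modeled the plant as a hidden mode switched linear system with unknown inputs, noted that each mode must be strongly detectable, and gave sufficient conditions for resilience of a multiple-model filter. Related work treats nonlinear plants \cite{Kim}, set-valued observers with sufficient conditions for eliminating false modes \cite{Khajenejad}, and recovery of the initial mode under sparse attacks \cite{Fiore}. To our knowledge, no checkable necessary and sufficient condition is known for the existence of a resilient estimator when the hidden mode changes over time.

Neighboring results suggest that such a condition should exist. Observability of switched linear systems is decidable along known mode sequences \cite{Babaali} and under constrained data losses \cite{Jungers}. With hidden modes and a dwell time, it reduces to a few rank tests \cite{Elhamifar}. Detectability has been reduced to stability of a switching system with guards \cite{DeSantis}. On the negative side, boundedness of all products of two matrices is undecidable \cite{Blondel}. That obstruction concerns marginal stability, and plays no role for the contractive plants of our main theorem.

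\emph{\textbf{Contributions.}}
We show that the missing condition does not exist. Theorem~\ref{thm:main} gives a two-mode plant with one adjustable sensor gain. For some gains, a memoryless estimator withstands arbitrary switching. For others, every estimator fails, however slowly the attacker switches and whatever fixed lag is allowed. No algorithm separates the two cases. Either class of attacks alone is harmless to this plant, so the difficulty comes from their combination.

It follows that no computable hierarchy of sufficient conditions, such as matrix inequalities of growing size, can certify every resilient plant. For bounded noise, we locate the problem exactly: it is $\Sigma_2$-complete, and thus strictly harder than the halting problem. We also give a six-state undecidability result under arbitrary switching, and bounded-noise consequences for attack identification and mitigation.

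Our positive result concerns estimators whose transient error is proportional to the error of their initial guess. Theorem~\ref{thm:test} characterizes their existence under sufficiently slow switching, for the general model with sensor and actuator injection. Its conditions can be checked in time polynomial in the lag and in the size of the list of modes.

Two ingredients of the negative results are borrowed: representing Diophantine equations by products of matrix powers \cite{Bell}, and encoding pairs of words by $3\times3$ matrices \cite{Paterson}. What is new is the plant around them. It keeps an attacker with unbounded real inputs from superposing computations, and it yields both a noise-robust estimator and a matching lower bound.

\emph{\textbf{Paper Organization.}}
Section 2 shows the mechanism on three states, and Section 3 sets up the problem. Section 4 proves undecidability, and Section 5 extends it to identification and mitigation. Section 6 treats the decidable alternative, and Section 7 concludes.

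\section{Motivating Example}

Consider a state $x=(p,h,g)$, an injected signal $d$, and three modes:
\[
\text{load: } x^+=(d,d,0),\qquad
\text{hold: } x^+=(p/2,\,h/4,\,0),\qquad
\text{move: } x^+=(0,\,0,\,h/4).
\]
Two unattacked sensors report $p-ah$ and $h+g$, where $a>1$ is a gain. After any step, either $g=0$ or $p=h=0$. An operator who knew the last mode could therefore recover $x$ at once. Without the mode, the operator must decide whether the second reading belongs to $h$ or to $g$.

After a load and $t$ holds we have $p=2^th$, so the first sensor reads $(2^t-a)h$. If $a$ is not a power of two, this reading is at least a fixed fraction of $h$ in magnitude, and Lemma~\ref{lem:decoder} below gives a resilient estimator. If $a=2^t$, the attacker loads, holds $t-1$ times, and then either holds or moves. The readings are the same in both cases, while the states differ by an amount proportional to $d$.

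Thus the plant is resilient for $a=1023$ and vulnerable for $a=1024$. The vulnerable gains form an infinite discrete set, which no finite system of rank conditions or polynomial inequalities describes. We will replace the powers of two by an undecidable set.

\section{Problem Formulation}

Throughout, $\N=\{0,1,\dots\}$, and $|\cdot|$ is the maximum norm or the matrix norm it induces.

\subsection{Attack Modeling}

An \emph{attack} consists of a sequence of modes $q_k$ from a finite set $\mathcal Q$ and a sequence of injected vectors $d_k$ of arbitrary magnitude. As in \cite{Yong}, a mode may encode both the configuration of the plant and the location of the injection.

A \emph{switch} occurs at time $k\ge1$ if $q_k\ne q_{k-1}$. An attack has \emph{dwell time} $\Delta\ge1$ if any two switches are at least $\Delta$ steps apart, so $\Delta=1$ allows arbitrary switching. The \emph{admissible} attacks are those with a prescribed dwell time and, where stated, a prescribed cap on the total number of switches.

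\subsection{System Description}

The plant is
\begin{equation}\label{eq:plant}
\begin{aligned}
x_{k+1}&=A_{q_k}x_k+B_{q_k}u_k+G_{q_k}d_k+w_k,\\
y_k&=C_{q_k}x_k+D_{q_k}u_k+H_{q_k}d_k+v_k,
\end{aligned}
\end{equation}
with state $x_k\in\R^n$, known input $u_k$, and noise of size $\nu_k=\max\{|w_k|,|v_k|\}$. In decision problems the matrices are rational. A mode is \emph{strongly detectable} if, in that mode and with $u=w=v=0$, the identity $y\equiv0$ implies $x_k\to0$ for every $x_0$ and $d$.

An \emph{estimator with lag} $\delta\ge0$ is a sequence of Borel maps that produce $\hat x_k$ from $(u_j,y_j)_{j\le k+\delta}$. It knows the matrices and the admissible class. It need not be linear, recursive or computable, but it does not choose $u$.

\begin{definition}[Resilience]\label{def:res}
We consider four criteria, each required for all inputs and all admissible attacks.
\begin{enumerate}[(R1)]
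\item \emph{Convergence.} If $w=v=0$, then $\hat x_k-x_k\to0$ for every $x_0$.
\item \emph{Bounded error.} There is one bound on $|\hat x_k-x_k|$ that holds for all $k$ whenever $|x_0|\le1$ and all $\nu_j\le1$.
\item \emph{Bounded mean-square error.} Let $x_0,w_k,v_k$ be independent zero-mean Gaussian vectors with fixed covariances, that of $v_k$ being positive definite. There is one bound on $\E|\hat x_k-x_k|^2$ that holds for all $k$ and all deterministic inputs and attacks.
\item \emph{Exponential bound.} There are $c$ and $\lambda\in(0,1)$ such that, along every trajectory,
\begin{equation}\label{eq:exp}
|\hat x_k-x_k|\le c\max\Big\{\lambda^k|x_0|,\ \max_{0\le j\le k+\delta}\lambda^{k-j}\nu_j\Big\}.
\end{equation}
\end{enumerate}
\end{definition}

Criterion (R4) implies the other three. For (R3), bound the square of the maximum by the sum of the squares. Since \eqref{eq:exp} holds pathwise, it also covers attackers who know the noise.

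In \cite{Yong}, resilience means asymptotic unbiasedness, of which (R1) is the noise-free case. Under noise we use the size of the error, and we make no claim about unbiasedness.

\subsection{Security Problem Statement}

\begin{problem}
Given the plant \eqref{eq:plant}, an admissible class and a lag,
\begin{enumerate}
\item decide whether a resilient estimator exists;
\item decide whether the injected signal can be identified, or its effect rejected by feedback;
\item if these questions are undecidable, find a notion of resilience that admits an exact test.
\end{enumerate}
\end{problem}

\section{Fundamental Limitations of Resilient State Estimation}

Let $(W_a)_{a\in\N}$ be the standard enumeration of the recursively enumerable subsets of $\N$.

\begin{theorem}[Undecidability of Resilient Estimation]\label{thm:main}
There are rational $n\times n$ matrices $A_0,A_1$ with $|A_q|\le1/2$, a rational column $G$, and integer $(n-1)\times n$ matrices $C(a)$ that are constant except for one entry $-a$, with the following properties. For every $a\in\N$, both modes of
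\[
x_{k+1}=A_{q_k}x_k+Gd_k+w_k,\qquad y_k=C(a)x_k+v_k
\]
are strongly detectable, and:
\begin{enumerate}[(i)]
\item If $W_a$ is finite and $0\notin W_a$, a memoryless Lipschitz estimator satisfies (R4) under arbitrary switching.
\item Otherwise, for every dwell time and every lag, no estimator satisfies (R2) and no estimator satisfies (R3), even if the attacker switches at most 16 times.
\item If $0\in W_a$, then for every dwell time and every lag, with no cap on the number of switches, no estimator satisfies (R1).
\end{enumerate}
\end{theorem}

To prove this, we first bound the estimation error from above and below for plants that have the sensors of Section 2. We then build such a plant that evaluates polynomials at the attacker's waiting times.

\subsection{Plants with a Shared Sensor}

\begin{definition}[Shared-Sensor Plant]
A plant \eqref{eq:plant} is a \emph{shared-sensor plant} if $B_q,D_q,H_q$ vanish, $|A_q|\le1/2$ for all $q$, and the following hold.
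\begin{enumerate}[(a)]
\item The state is $x=(\xi,p,h,g)$, with vectors $\xi,p$ and scalars $h,g$. In every mode the output matrix is given by
\[
Cx=(\xi,\pi,\sigma),\qquad \pi=p-\theta h,\qquad \sigma=h+g,
\]
for a fixed vector of gains $\theta$.
\item In each mode, the rows of $[A_q\ G_q]$ vanish either for $(p,h)$ or for $g$.
\end{enumerate}
\end{definition}

Every mode of such a plant is strongly detectable. Indeed, without noise and for $k\ge1$, either $(p_k,h_k)=0$ or $g_k=0$, so $y_k=0$ implies $x_k=0$.

A trajectory is \emph{forced} if $x_0=0$ and there is no noise. Every trajectory splits as $x_k=x^\circ_k+r_k$, where $x^\circ$ is the forced trajectory with the same attack, $r_0=x_0$, and $r_{k+1}=A_{q_k}r_k+w_k$. Hence
\begin{equation}\label{eq:r}
|r_k|\le2^{-k}|x_0|+\sum_{j<k}2^{-(k-1-j)}|w_j|.
\end{equation}

\begin{lemma}[Memoryless Estimator]\label{lem:decoder}
Suppose that $|h_k|\le\kappa|\pi_k|$ along all admissible forced trajectories of a shared-sensor plant, for some $\kappa<\infty$. Then a Lipschitz estimator $\hat x_k=\Psi(y_k)$ satisfies (R4).
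\end{lemma}

\begin{proof}
Given $y=(\xi,\pi,\sigma)$, let $\hat h$ be the point of $[-\kappa|\pi|,\kappa|\pi|]$ nearest to $\sigma$. Set
\[
\Psi(y)=(\xi,\ \pi+\theta\hat h,\ \hat h,\ \sigma-\hat h).
\]
This map is Lipschitz, with some constant $\Lambda$.

It is also exact on forced states. If $(p,h)=0$, then $\pi=0$, so $\hat h=0=h$. Otherwise $g=0$, so $\sigma=h$ lies in the interval and $\hat h=h$. Thus $\Psi(Cx^\circ_k)=x^\circ_k$, and
\[
|\Psi(y_k)-x_k|\le\Lambda|Cr_k+v_k|+|r_k|.
\]
By \eqref{eq:r}, this gives \eqref{eq:exp} with $\lambda=3/4$.
\end{proof}

An \emph{$L$-confusion} is a pair of admissible forced trajectories such that, for some time $k_0$, their attacks coincide before $k_0$, their outputs differ by at most $1$ at every time, and $|h_{k_0+1}-h'_{k_0+1}|\ge L$. The next lemma is a two-point argument in the manner of Le Cam.

\begin{lemma}[Cost of a Confusion]\label{lem:confusion}
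Suppose that a shared-sensor plant has an $L$-confusion, and consider any estimator with lag $\delta$. Its worst-case error in (R2) is at least $L/2$. In the setting of (R3), one of the two attacks gives
\[
\E|\hat x_{k_0+1}-x_{k_0+1}|^2\ge\varepsilon L^2-c,
\]
where $\varepsilon>0$ and $c$ depend only on the plant, the covariances and $\delta$.
\end{lemma}

\begin{proof}
For (R2), add the difference of the outputs to the second trajectory as measurement noise. The estimator then receives the same data in both cases, so it errs by at least $L/2$ in one of them.

For (R3), note that \eqref{eq:r} gives $\E|r_k|^2\le c_0$ uniformly in $k$ and in the attack. The vector $(y_0,\dots,y_{k_0},r_{k_0})$ has the same law under both attacks. Conditionally on it, $(y_{k_0+1},\dots,y_{k_0+1+\delta})$ is Gaussian under each attack. The two conditional covariances belong to a fixed finite set of positive definite matrices, indexed by mode words of length $\delta+1$. The two conditional means differ by at most $1+2|C||r_{k_0}|$.

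With probability at least $1/2$ we have $|r_{k_0}|^2\le2c_0$. On that event, by continuity and compactness, the two conditional densities $f,f'$ satisfy $\int\min(f,f')\ge\varepsilon_0$ for a constant $\varepsilon_0>0$. The two laws of $(y_0,\dots,y_{k_0+1+\delta})$ therefore dominate a common measure of mass at least $\varepsilon_0/2$.

Every point is at distance at least $L/2$ from one of the two forced states at time $k_0+1$. So one of the attacks gives $\E|\hat x_{k_0+1}-x^\circ_{k_0+1}|^2\ge\varepsilon_0L^2/16$. Finally,
\[
\E|\hat x_{k_0+1}-x^\circ_{k_0+1}|^2\le2\,\E|\hat x_{k_0+1}-x_{k_0+1}|^2+2c_0.\qedhere
\]
\end{proof}

\subsection{A Two-Mode Plant that Computes with Waiting Times}

Fix integer square matrices $T_1,\dots,T_K$ of equal size, an integer column $\beta$, an integer matrix $P$, an integer row $\eta$, and an integer gain vector $\theta$, all of compatible sizes. For $t\in\{1,2,\dots\}^K$, put
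\[
\varphi(t)=T_K^{t_K}\cdots T_1^{t_1}\beta,\qquad
\rho(t)=\frac{|\eta\varphi(t)|}{|(P-\theta\eta)\varphi(t)|}\in[0,\infty],
\]
with the convention $0/0=0$.

\begin{proposition}[Realization]\label{prop:real}
From these data one can construct a shared-sensor plant with gains $\theta$, two modes and a scalar injection. Its matrices $A_0,A_1$ and $G_0=G_1$ are rational and independent of $\theta$, and:
\begin{enumerate}[(a)]
\item If $\sup_t\rho(t)<\infty$, a memoryless Lipschitz estimator satisfies (R4) under arbitrary switching.
\item If $\sup\{\rho(t):\min_jt_j\ge\Delta\}=\infty$, there are $L$-confusions for every $L$, with dwell time $\Delta$ and $K+2$ switches.
\item If $\rho(t)=\infty$ for some $t$ with $\min_jt_j\ge\Delta$, no estimator with any lag satisfies (R1) for dwell time $\Delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Construction.} Let $\xi=(s,b,c_1,\dots,c_K)$, where $s,b$ are scalars and each $c_j$ has the size of $\beta$. In both modes, $s^+=d$. The remaining variables form a chain of \emph{stages}: $b$ is stage $0$, $c_j$ is stage $j$, $(p,h)$ is stage $K+1$, and $g$ is stage $K+2$.

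Stage $j$ is \emph{open} in mode $j\bmod2$ and \emph{closed} in the other mode. A closed stage is set to zero. An open stage is updated by
\begin{equation}\label{eq:stages}
\begin{gathered}
b^+=\gamma s,\qquad c_1^+=\gamma T_1(c_1+\beta b),\qquad c_j^+=\gamma T_j(c_j+c_{j-1})\quad(2\le j\le K),\\
p^+=\gamma(p+Pc_K),\qquad h^+=\gamma(h+\eta c_K),\qquad g^+=\gamma(g+h).
\end{gathered}
\end{equation}
Each $A_q$ is $\gamma$ times an integer matrix. Choose a rational $\gamma>0$ with $|A_q|\le1/2$. In each mode, one of the stages $K+1$ and $K+2$ is closed, so this is a shared-sensor plant.

\emph{Proof of (a).} On a forced trajectory, at least one of any two consecutive stages is zero at every time. This is clear at time $0$, and at later times one of the two was closed in the preceding step. Hence each sum in \eqref{eq:stages} has at most one nonzero term. This is what prevents superposition.

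By induction on time, each $c_j$ is a real multiple of $T_j^{t_j}\cdots T_1^{t_1}\beta$ for some positive integers $t_1,\dots,t_j$. Indeed, an open stage either keeps its own content, which increases $t_j$ by one, or takes over that of its predecessor, which sets $t_j=1$. In the same way,
\[
(p,h)=\alpha\,\big(P\varphi(t),\eta\varphi(t)\big)
\]
for some $\alpha\in\R$ and some $t$. Therefore $|h|\le(\sup\rho)\,|\pi|$, and Lemma~\ref{lem:decoder} applies.

\emph{Proof of (b).} Fix $t$ with all $t_j\ge\Delta$. The attacker starts in mode $0$ and stays there for $\Delta+2$ steps. It injects a single pulse $d$ in the second-to-last of these steps, and injects nothing afterwards. At the end of this period, $b=\gamma d$ is the only nonzero variable.

It then spends $t_j$ steps in mode $j\bmod2$ for $j=1,\dots,K$, followed by $\Delta$ steps in mode $(K+1)\bmod2$. Call the time reached $k_0$. At that time, only stage $K+1$ can be nonzero, and
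\[
(p,h)=\alpha\,\big(P\varphi(t),\eta\varphi(t)\big),\qquad \alpha=\gamma^{1+t_1+\dots+t_K+\Delta}\,d .
\]
The attacker can thus choose $\alpha$ freely.

Now consider two continuations. The first makes one more switch, at time $k_0$. The second makes it at time $k_0+\Delta$. Each has $K+2$ switches in total. At time $k_0+i$, for $1\le i\le\Delta$, their values of $(p,h,g)$ are
\[
\gamma^i\alpha\,\big(0,\,0,\,\eta\varphi(t)\big)\qquad\text{and}\qquad\gamma^i\alpha\,\big(P\varphi(t),\,\eta\varphi(t),\,0\big),
\]
and $\xi=0$ in both. For $i>\Delta$ the two states coincide again.

The outputs therefore differ only in $\pi$, and by at most $|\alpha|\,|(P-\theta\eta)\varphi(t)|$. The values of $h_{k_0+1}$ differ by $\gamma|\alpha|\,|\eta\varphi(t)|$. If $\gamma\rho(t)\ge L>0$, a suitable $\alpha$ gives an $L$-confusion.

\emph{Proof of (c).} If $\rho(t)=\infty$, the two continuations have identical outputs and different states. Let both switch again at time $k_0+2\Delta$ and wait $\Delta$ steps. This empties stage $K+2$ and returns the state to zero. Repeating the whole episode forever gives two attacks with dwell time $\Delta$ and identical outputs, whose states differ by a fixed amount infinitely often. No estimate converges to both.
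\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We use the following form of the negative solution to Hilbert's tenth problem, due to Sun \cite{Sun}.

\begin{quote}
For every recursively enumerable $\mathcal A\subseteq\N$ there is an integer polynomial $Q$ in twelve variables such that, for all $j\in\N$, we have $j\in\mathcal A$ if and only if $Q(j,\cdot)$ has a zero in $\Z^{11}$.
\end{quote}

The number of unknowns matters only for the constant 16.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $(a,m)\mapsto(a+m^2)^2+a$ is injective on $\N^2$, since the integer part of the square root of its value is $a+m^2$. Take the polynomial $Q$ of the recursively enumerable set
\[
\mathcal A=\{(a+m^2)^2+a:\ a\in\N,\ m\in W_a\}.
\]
For $z=(z_0,\dots,z_{12})\in\Z^{13}$, put
\[
\tilde Q(z)=Q\big((z_0+z_1^2)^2+z_0,\ z_2,\dots,z_{12}\big).
\]
For $a\in\N$ and $m\in\Z$, the polynomial $\tilde Q$ has an integer zero with $(z_0,z_1)=(a,m)$ exactly when $|m|\in W_a$.

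Let $K=14$ and $z_i=t_{i+1}-t_{14}$ for $0\le i\le12$. For every $\Delta$, each $z\in\Z^{13}$ arises from some $t$ with all $t_j\ge\Delta$.

Let $\varphi(t)$ list all monomials in $t$ up to a sufficiently large degree, and let $\beta=\varphi(0)$. By the binomial theorem, increasing $t_j$ by one multiplies $\varphi(t)$ by a fixed integer matrix $T_j$. So $\varphi(t)=T_K^{t_K}\cdots T_1^{t_1}\beta$, and every integer polynomial of that degree is an integer row times $\varphi(t)$. Choose $\eta$ and $P$ so that
\[
\eta\varphi(t)=1+z_1^2,\qquad
P\varphi(t)=\big((1+z_1^2)z_0,\ (1+z_1^2)\tilde Q(z),\ z_1\big),
\]
and let $\theta=(a,0,0)$. Then
\[
(P-\theta\eta)\varphi(t)=\big((1+z_1^2)(z_0-a),\ (1+z_1^2)\tilde Q(z),\ z_1\big).
\]
If $z_0\ne a$ or $\tilde Q(z)\neq0$, then $\rho(t)\le1$, because a nonzero integer has modulus at least one. Otherwise $m=|z_1|$ belongs to $W_a$, and
\[
\rho(t)=\frac{1+m^2}{m},
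\]
which is $\infty$ for $m=0$. Conversely, every $m\in W_a$ occurs in this way with all $t_j\ge\Delta$.

Apply Proposition~\ref{prop:real}. If $W_a$ is finite and $0\notin W_a$, then $\rho$ is bounded, which gives (i). Otherwise, part (b) of the proposition and Lemma~\ref{lem:confusion} give (ii), with $K+2=16$. If $0\in W_a$, part (c) gives (iii). The parameter $a$ enters only through the sensor $p_1-ah$.
\end{proof}

\begin{remark}[Both Attack Classes Are Involved]
For every $a$, this plant withstands either class of attacks alone. If $d=0$, the estimate $\hat x=0$ satisfies (R4). If the mode is hidden but constant, then $h=0$ on forced trajectories, and Lemma~\ref{lem:decoder} applies.
\end{remark}

\begin{remark}[Switching Attacks Alone]
For (R2), the injection can be traded for one unstable eigenvalue. Delete $s$, and let $b^+=2b$ in mode $0$. The trajectories are then among those of the shared-sensor plant with $b^+=d$ in mode $0$, for which the proof of Proposition~\ref{prop:real}(a) is unchanged. In the proof of part (b), replace the pulse by a long first stay in mode $0$, starting from a suitable $b_0\in[0,1]$. Thus (i), and (ii) for (R2), also hold for a plant with no injection.
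\end{remark}

\subsection{Consequences for Verification}

Recall that a set is $\Pi_1$ if it is defined by a formula $\forall k\,R$ with $R$ decidable, and $\Sigma_2$ if it is defined by a formula $\exists M\,\forall k\,R$. Non-halting is $\Pi_1$-complete, and finiteness of $W_a$ is $\Sigma_2$-complete \cite{Soare}.

\begin{corollary}[Exact Degree of Undecidability]\label{cor:degree}
Fix any dwell time and any lag.
\begin{enumerate}[(a)]
\item The set of rational plants that admit an estimator satisfying (R1) is $\Pi_1$-hard.
\item For (R2) this set is $\Sigma_2$-complete, and for (R3) and (R4) it is $\Sigma_2$-hard. The same holds with any cap of at least 16 on the number of switches.
\item No computable function of the plant bounds the optimal error in (R2) on all plants for which that error is finite.
\end{enumerate}
\end{corollary}

\begin{proof}
Given a Turing machine, compute $a$ such that $W_a=\{0\}$ if the machine halts and $W_a=\emptyset$ otherwise. Theorem~\ref{thm:main}(i) and (iii) then give (a). Given $a'$, compute $a$ with $W_a=\{m+1:m\in W_{a'}\}$. Parts (i) and (ii) of the theorem then give the hardness claims in (b).

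For membership, let $\Gamma_k$ be the supremum of $|x_k-x'_k|$ over pairs of admissible trajectories that have initial states and noise bounded by $1$, and the same $(u,y)$ up to time $k+\delta$. Put $\Gamma=\sup_k\Gamma_k$. Every estimator has worst-case error at least $\Gamma/2$. Returning the state of any such trajectory that is consistent with the data gives error at most $\Gamma$, and this selection can be made semialgebraic. Hence (R2) is attainable exactly when
\[
\exists M\ \forall k:\quad\Gamma_k\le M .
\]
The inequality is decided by finitely many linear programs. This proves (b).

If a computable bound $f$ as in (c) existed, attainability would be equivalent to $\forall k:\Gamma_k\le2f$. This is a $\Pi_1$ condition, contradicting (b).
\end{proof}

A computable hierarchy of decidable tests certifies a recursively enumerable set of plants. By Corollary~\ref{cor:degree}, every sound hierarchy misses some resilient plant, under each of the four criteria. For (R2)--(R4), every sound hierarchy of tests for \emph{vulnerability} is incomplete as well.

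\subsection{Fewer Switches and Fewer States}

The Skolem problem asks whether a given integer linear recurrence sequence has a zero. Its decidability is a long-standing question \cite{Ouaknine}.

\begin{corollary}[Three Switches]
The Skolem problem reduces to deciding (R2), and also to deciding (R3), for two-mode plants and attackers who switch at most three times, with $\Delta=1$.
\end{corollary}

\begin{proof}
Write the sequence, indexed by $t\ge1$, as $PT_1^t\beta$. Add a constant coordinate so that $\eta T_1^t\beta=1$, and take $K=1$ and $\theta=0$. Then $\rho(t)=\infty$ at zeros of the sequence, and $\rho(t)\le1$ elsewhere. Apply Proposition~\ref{prop:real} and Lemma~\ref{lem:confusion}.
\end{proof}

The plant of Theorem~\ref{thm:main} is extremely large. Small plants suffice if the switching is unrestricted.

\begin{theorem}[Six States]\label{thm:small}
Under arbitrary switching and for any fixed lag, attainability of each of (R1)--(R4) is undecidable for shared-sensor plants with six states, five sensors, twelve modes and a scalar injection.
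\end{theorem}

\begin{proof}
Let $(U_i,V_i)$, $1\le i\le5$, be pairs of words over $\{1,2\}$. It is undecidable whether $U_{i_1}\cdots U_{i_m}=V_{i_1}\cdots V_{i_m}$ for some nonempty sequence of indices \cite{Neary}. Write $[U]$ for the value of $U$ in base three, which determines $U$, and $\ell(U)$ for its length. Put
\[
M_i=\begin{bmatrix}3^{\ell(U_i)}&0&[U_i]\\0&3^{\ell(V_i)}&[V_i]\\0&0&1\end{bmatrix},\qquad
\beta=\begin{bmatrix}0\\0\\1\end{bmatrix}.
\]
Then $M_{i_m}\cdots M_{i_1}\beta=([U_{i_1}\cdots U_{i_m}],\,[V_{i_1}\cdots V_{i_m}],\,1)$.

Take $\xi\in\R^3$, a scalar $p$, and $\theta=0$. The twelve modes are
\[
\begin{array}{lll}
\text{load}_i: & \xi^+=M_i\beta\,d, & (p,h,g)^+=0,\\
\text{write}_i: & \xi^+=\gamma M_i\xi, & (p,h,g)^+=0,\\
\text{read}: & \xi^+=0, & (p,h,g)^+=\gamma(\xi_1-\xi_2,\ \xi_3,\ 0),\\
\text{fake}: & \xi^+=0, & (p,h,g)^+=\gamma(0,\ 0,\ \xi_3),
\end{array}
\]
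where $\gamma>0$ is rational and small enough that $|A_q|\le1/2$.

On forced trajectories, $\xi$ is a real multiple of $M_{i_m}\cdots M_{i_1}\beta$ for some nonempty sequence. If the instance has no solution, it follows that $|h|\le|p|$, and Lemma~\ref{lem:decoder} gives (R4).

If it has a solution, the attacker spells it out and then chooses either read or fake. One further step with $d=0$ returns the state to zero. The outputs of the two choices are identical, and their values of $h$ differ by an arbitrarily large amount. Lemma~\ref{lem:confusion} excludes (R2) and (R3), and hence (R4). Periodic repetition excludes (R1).
\end{proof}

\section{Attack Identification and Mitigation}

We next address the second part of Problem 1. In this section, noise and initial states are bounded as in (R2). The dwell time is arbitrary, and the number of switches may be capped at any value of at least 16. Each extension below adds one directly measured state, subject to noise like the others, to the plant of Theorem~\ref{thm:main}.

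\begin{corollary}[Attack Identification]
Add the state $\mu^+=h/2+\tilde d$, where $\tilde d$ is a second injected signal. For any lag $\delta\ge1$, the pair $(d_k,\tilde d_k)$ can be estimated with uniformly bounded error if and only if $W_a$ is finite and $0\notin W_a$.
\end{corollary}

\begin{proof}
If the condition holds, Theorem~\ref{thm:main}(i) gives an estimate $\hat h_k$ with bounded error. Estimate $d_k$ by the reading of $s_{k+1}$, and $\tilde d_k$ by the reading of $\mu_{k+1}$ minus $\hat h_k/2$.

Otherwise, take an $L$-confusion and equalize its outputs by measurement noise. In each of its two trajectories, inject $\tilde d=-h/2$, so that $\mu\equiv0$. The data are identical, while the values of $\tilde d_{k_0+1}$ differ by at least $L/2$. Since $L$ is arbitrary, the error is unbounded.
\end{proof}

\begin{corollary}[Attack Mitigation]
Add instead the state $\zeta^+=h/2+u$, where $u$ is a control input. There is a feedback law $u_k=f_k(y_0,\dots,y_k)$ that keeps $\zeta$ bounded uniformly over all admissible attacks if and only if $W_a$ is finite and $0\notin W_a$.
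\end{corollary}

\begin{proof}
If the condition holds, take $u_k=-\hat h_k/2$.

Otherwise, take an $L$-confusion with outputs equalized as above. The input affects only $\zeta$, and the two values of $h_k$ agree for $k\le k_0$. So the controller receives the same data up to time $k_0+1$ and applies the same inputs. The two values of $\zeta_{k_0+2}$ then differ by at least $L/2$.
\end{proof}

Both design problems are therefore $\Sigma_2$-hard.

\section{Incrementally Resilient Estimation}

In the plants above, there are always large states from which the attacker can confuse the estimator. What is undecidable is whether the attacker can reach them from rest. This suggests requiring the estimator to work from every initial state, provided that it is told that state.

\begin{definition}[Incremental Resilience]
An estimator that also receives an initial guess $\bar x\in\R^n$ is \emph{incrementally resilient} if it satisfies \eqref{eq:exp} with $|x_0|$ replaced by $|x_0-\bar x|$. The constants must be independent of $\bar x$, $x_0$, the input and the attack.
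\end{definition}

Taking $\bar x=0$ shows that incremental resilience implies (R1)--(R4). In this section the plant is the general one in \eqref{eq:plant}, and the number of switches is not capped.

A \emph{blind pair} on an interval consists of two admissible noise-free trajectories with the same $u_j$ and $y_j$ on that interval. We write $e_j=x_j-x'_j$.

\begin{theorem}[Exact Test for Slow Switching]\label{thm:test}
Fix a lag $\delta$. An incrementally resilient estimator exists for some dwell time if and only if both of the following hold.
\begin{enumerate}[(T1)]
\item Every blind pair on $[0,1+\delta]$ that has $e_0=0$, and at most one switch in each trajectory, has $e_1=0$.
\item Every blind pair on $[0,\infty)$ in which each trajectory has a constant mode satisfies $e_k\to0$.
\end{enumerate}
For rational plants with explicitly listed modes, these conditions can be checked in time polynomial in $\delta$ and in the size of the plant.
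\end{theorem}

We first reduce the question, for any dwell time, to noise-free pairs. The link between incremental detectability and full-information estimation used here is standard; see \cite{Allan,Knufer}.

\begin{lemma}[Finite-Horizon Characterization]\label{lem:finite}
For a given dwell time and lag, an incrementally resilient estimator exists if and only if:
\begin{enumerate}[(a)]
\item every blind pair on $[0,1+\delta]$ with $e_0=0$ has $e_1=0$; and
\item for some $\tau\ge1$, every blind pair on $[0,\tau+\delta]$ has $|e_\tau|\le|e_0|/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Necessity.} Give the estimator $\bar x=x_0$ on both trajectories of a blind pair on $[0,k+\delta]$. It returns the same $\hat x_k$ in both cases. This estimate equals $x_k$ and lies within $c\lambda^k|e_0|$ of $x'_k$. So $|e_k|\le c\lambda^k|e_0|$, which gives (a) and (b).

\emph{Sufficiency.} We use the following fact. Let $S,E_0,E_1$ be linear maps on a finite-dimensional space, with $|E_1z|\le\alpha|E_0z|$ on $\ker S$. Then there is $c$ such that
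\[
|E_1z|\le\alpha|E_0z|+c|Sz|\qquad\text{for all }z.
\]
To see this, write $z=z'+z''$ with $Sz'=0$ and $|z''|\le c'|Sz|$.

Fix a pair of mode words. Let $z$ collect the two initial states, the common input, and the injections and noises of both trajectories. Let $Sz$ collect the output differences and the noises. For (a), append $e_0$ to $Sz$ and take $\alpha=0$. For (b), take $\alpha=1/2$.

There are finitely many pairs of words, and the admissible class is shift invariant. So there is $c_1\ge1$ such that any two admissible noisy trajectories with the same $(u,y)$ on $[0,k+\delta]$ satisfy
\begin{align}
|e_{j+1}|&\le c_1|e_j|+c_1\max_{j\le i\le j+1+\delta}(\nu_i+\nu'_i)&&(j+1\le k),\label{eq:one}\\
|e_{j+\tau}|&\le\tfrac12|e_j|+c_1\max_{j\le i\le j+\tau+\delta}(\nu_i+\nu'_i)&&(j+\tau\le k).\label{eq:tau}
\end{align}
Iterate \eqref{eq:tau}, and use \eqref{eq:one} for the fewer than $\tau$ steps that remain. With $\lambda=(3/4)^{1/\tau}$, this gives
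\begin{equation}\label{eq:pair}
|e_k|\le c_2\max\Big\{\lambda^k|e_0|,\ \max_{j\le k+\delta}\lambda^{k-j}(\nu_j+\nu'_j)\Big\}.
\end{equation}

To compute $\hat x_k$, consider all admissible trajectories that reproduce the data up to time $k+\delta$. Select one that minimizes
\[
J'=\max\Big\{\lambda^k|x'_0-\bar x|,\ \max_{j\le k+\delta}\lambda^{k-j}\nu'_j\Big\},
\]
and return its state $x'_k$. This requires one linear program per mode word, so the minimum is attained and admits a semialgebraic selection. The true trajectory is feasible, and its cost $J$ satisfies $J'\le J$. By \eqref{eq:pair}, $|\hat x_k-x_k|\le2c_2J$, which is the required bound.
\end{proof}

For each $\tau$, the conditions of Lemma~\ref{lem:finite} are decided by finitely many linear programs. Incremental resilience thus has a complete hierarchy of certificates for every dwell time, including arbitrary switching. Section 4 showed that (R1)--(R4) have none.

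\begin{proof}[Proof of Theorem~\ref{thm:test}]
Mode sequences with at most one switch are admissible for every dwell time. Necessity therefore follows from the bound $|e_k|\le c\lambda^k|e_0|$ in the preceding proof.

For sufficiency, let $\Delta\ge\delta+2$. Then (T1) is condition (a) of Lemma~\ref{lem:finite}. As in \eqref{eq:one}, we have $|e_{j+1}|\le c_1|e_j|$ for pairs that are blind on $[j,j+1+\delta]$, with $c_1\ge1$ independent of $\Delta$. It remains to prove condition (b).

Fix two constant modes. Let $V_i\subseteq\R^{2n}$ be the subspace of initial pairs from which the outputs can be kept equal for $i$ steps. As in the classical recursion for output-nulling subspaces \cite{Trentelman}, the $V_i$ decrease, and $V_{i+1}$ is determined by $V_i$. So they are constant for $i\ge2n$, and every pair in $V_{2n}$ starts a blind pair on $[0,\infty)$.

The blind pairs on $[0,\infty)$ form a linear space that is invariant under time shifts. By (T1), $e_0=0$ implies $e_1=0$ on this space. Hence $e_{j+1}=Fe_j$ along all such pairs, for a linear map $F$ of the subspace $\{x-x':(x,x')\in V_{2n}\}$ into itself. Condition (T2) says that $F$ is Schur stable.

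Choose $m\ge2n$ such that $|F^me|\le|e|/2$ on that subspace, for every pair of modes. A blind pair with constant modes on $[0,2m-1]$ has $(x_m,x'_m)\in V_{2n}$. Its first $m$ steps therefore extend to an infinite blind pair, and $|e_m|\le|e_0|/2$.

Now let $\tau=Mm$ and $\Delta\ge\max\{\tau,\delta+2\}$, and take any blind pair on $[0,\tau+\delta]$. Each trajectory switches at most once in $[0,\tau-1]$. Divide this interval into $M$ blocks of length $m$. Call a block \emph{good} if it is not the last one and both modes are constant on its union with the next block.

Each of the at most two switches spoils at most two blocks, so at most five blocks are not good. A good block multiplies $|e|$ by at most $1/2$, and any block multiplies it by at most $c_1^m$. Thus
\[
|e_\tau|\le c_1^{5m}\,2^{-(M-5)}|e_0|\le|e_0|/2
\]
for large $M$. This is condition (b).

Finally, we bound the cost of the test. There are at most $|\mathcal Q|^2(\delta+2)$ mode words in (T1). For each pair of them, the condition is an inclusion between kernels of rational matrices of polynomial size. If (T1) holds, the graph of $F$ is the set of pairs $(e_0,e_1)$ arising from constant-mode blind pairs on $[0,2n]$, and Gaussian elimination computes it. In a rational basis, $F$ is Schur stable exactly when $X-F^\top XF=I$ has a unique solution and that solution is positive definite. Each of these steps takes polynomial time.
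\end{proof}

\section{Conclusion}

The existence of a resilient state estimator under combined switching and data injection attacks cannot be decided from the plant model. Strong detectability, stability, long dwell times and fixed-lag smoothing do not change this. Under bounded or Gaussian noise, neither does a cap of 16 switches. Measuring the transient against an initial guess restores a complete hierarchy of certificates and, for sufficiently slow switching, a polynomial-time exact test.

Our negative results are worst-case statements about specially structured plants, unbounded attack signals and estimators that do not choose the input. They leave room for decision procedures on restricted classes, such as particular power network models. The smallest number of switches for which the problem is undecidable remains open: we have shown that three switches capture the Skolem problem and that sixteen suffice.

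\end{document}
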